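# An Exponential Multiplier Method and the Trade-off between Outer Iterations and Inner Accuracy in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many successive loss minimizations are needed to solve the linear programming (LP) formulation of reinforcement learning without double sampling. The data are independent transitions of a known behavior policy in a finite discounted model with horizon $H$. They are only assumed to cover one good policy, with density ratio at most $C$. Each bounded loss is minimized up to an excess risk $\delta$, and guarantees must not depend on the size of the state space. For each integer $1\le J\le\log_2(1/\epsilon)-4$, we give an exponential multiplier method that finds an $\epsilon$-optimal policy in $\tilde O(H\epsilon^{-1/J})$ rounds. It needs $\delta=C^{-(2J-1)}$, up to the $J$-th power of a polynomial in $H$, $1/\epsilon$ and $\log C$. Conversely, let $C\ge H^{12}$ and $H\ge24\log_2(1/\epsilon)$. Then every method with batches of size $n$ and $\delta\ge100nC^{-1-J/4}$ needs $\tilde\Omega(H\epsilon^{-1/J})$ rounds, whatever losses it uses. So when $C$ exceeds a fixed power of $H/\epsilon$ and $\delta$ is slightly below $1/C$, the sublinear count $H/\epsilon$ is optimal up to logarithms. In particular, no method with polynomial accuracy and sample size retains, under single-policy coverage, the linear convergence that fitted Q-iteration has under all-policy coverage.

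## 1. Introduction

Most deep reinforcement learning (RL) algorithms have two loops. The inner loop minimizes a loss on sampled transitions. The outer loop changes that loss, by refreshing a target network or updating a multiplier. The inner problem is ordinary supervised learning. What is specific to RL is how many outer iterations are needed, and how accurately each inner problem must be solved.

For dynamic programming the answer is classical. Let $H=1/(1-\gamma)$ be the horizon. Fitted Q-iteration converges linearly: it finds an $\epsilon$-optimal policy with $O(H\log(H/\epsilon))$ regressions of polynomial accuracy [3, 10]. This requires the data to cover *every* policy. Otherwise the maximum in the Bellman operator can steer the policy to a rare set on which a regression is wrong.

The LP formulation is attractive because it only needs coverage of *one* good policy. Li, Zhao, Chen and Wen [9] apply the augmented Lagrangian method (ALM) to it. The augmented Lagrangian contains the square of a conditional expectation, which cannot be estimated from one next state. This is the double-sampling obstacle [1]. They substitute the multiplier for that expectation and arrive at a sequence of ordinary minimizations. Their analysis concerns convergence under summable inner errors and the size of a proximal residual. It does not bound the return of the policy. Later LP methods [12, 16] have guarantees under single-policy coverage, but assume that a minimax problem can be solved. The pessimistic method of [15] solves one such problem per iteration and converges sublinearly. A recent ALM without target networks [11] performs well empirically on long-horizon tasks.

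Less is known about lower bounds. Goyal and Grand-Clément [4] show that first-order methods cannot beat value iteration. Rohatgi and Foster [13] study which regression oracles are needed for exploration. For low-rank models, Huang et al. [6] leave open whether $\Omega(H)$ supervised learning calls are necessary. None of these results decides whether a method can be as fast as dynamic programming and as tolerant of poor coverage as the LP.

We show that it cannot, unless its inner problems are solved to superpolynomial accuracy. In the oracle model of section 2.2 we obtain three results.

- **An algorithm** (Theorem 5.3). A multiplier method built from two convex single-sample regressions competes with every policy of density ratio at most $C$. It uses $\tilde O(H\epsilon^{-1/J})$ rounds, and $C$ enters this count only through logarithms. Its inner accuracy scales with $C$ as $C^{-(2J-1)}$, up to logarithms.
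- **A lower bound** (Theorem 5.6). For $C\ge H^{12}$ and $H\ge24\log_2(1/\epsilon)$, inner accuracy of order $C^{-1-J/4}$ forces $\tilde\Omega(H\epsilon^{-1/J})$ rounds. This can exceed any power of the horizon. The bound allows nonconvex losses, auxiliary variables and parallel calls. It also allows minibatches and raw samples, whose size multiplies the accuracy threshold.
- **The trade-off** (Corollary 5.7). For large $C$ and inner accuracy $C^{-\kappa}$, the optimal number of rounds is $H\epsilon^{-\Theta(1/\kappa)}$ up to logarithms. The exponent of $1/\epsilon$ is exactly one for $1.1\le\kappa\le1.2$.

Several tools are borrowed. The inner iteration uses Sherman's area-convex regularizer [14], see also [7], with the extrapolation of Chambolle and Pock [2]. The view of an MDP as a box-simplex game is from [8]. Fitted estimation of occupancy ratios appears in [5, 17], and with clipping in [5]. Recentering at the current value function is used in [18]. The hard instance uses the bisection idea of Savitch [19].

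Section 2 fixes the LP and the oracle model. Section 3 describes the multiplier iteration and section 4 the full algorithm. Section 5 proves the upper and lower bounds.

## 2. Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\rho_0,\gamma)$ be a finite Markov decision process (MDP) with $r\in[0,1]$ and $H=1/(1-\gamma)\ge2$. Policies may depend on the history. We write $V^\pi$ for the value function, $d^\pi$ for the normalized discounted state-action occupancy, and
$$\eta(\pi)=H^{-1}\mathbb E_{\rho_0}V^\pi\in[0,1]$$
for the normalized return. Throughout, $0<\epsilon\le1/2$ and $C\ge1$.

### 2.1. LP Formulation

A *transition* $(s,a,r,s')$ is drawn with $(s,a)\sim w$ and $s'\sim P(\cdot|s,a)$, where $w=d^b$ for a behavior policy $b$. Inner products and norms are weighted by $w$. Functions of $s$ are also viewed as functions of $(s,a)$. Define
$$\mathsf Pf(s,a)=\gamma\,\mathbb E[f(s')|s,a],\qquad \mathsf Af=f-\mathsf Pf,\qquad \mathsf A^+f=f+\mathsf Pf,$$
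and $\mathsf Bx(s)=\sum_ab(a|s)x(s,a)$. The adjoint $\mathsf P^*x$ is the function of the state with $\langle\mathsf P^*x,f\rangle=\langle x,\mathsf Pf\rangle$. The flow equation for $w$ gives
$$\mathsf P^*1\le1,\qquad \rho_0(s)\le H\sum_aw(s,a).\tag{2.1}$$

A policy is *$C$-covered* if $d^\pi=x^\pi w$ with $x^\pi\le C$. The primal LP minimizes $H^{-1}\mathbb E_{\rho_0}V$ subject to $\mathsf AV\ge r$, and the ratios $x^\pi$ are its feasible multipliers. For every $V$,
$$\eta(\pi)=H^{-1}\mathbb E_{\rho_0}V+\langle x^\pi,r-\mathsf AV\rangle.\tag{2.2}$$

By [9, Lemma 5.1], an exact ALM step from $x=0$ with penalty $\mu$ maximizes $\langle x,r\rangle-\|x\|_2^2/(2\mu)$ over the feasible multipliers. So one exact step with $\mu=C/\epsilon$ already competes with all $C$-covered policies. Double sampling prevents us from taking that step, and the question is what it costs to replace it.

### 2.2. Loss-Minimization Methods

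**Definition 2.1.** A *$(K,N,n,\delta)$-method*, with $\delta\le1$, is a randomized algorithm that knows $\mathcal S,\mathcal A,r,\rho_0,\gamma,b$ and receives $n$ independent raw transitions. It then runs $K$ rounds. In each round it submits a list of losses, at most $N$ in total.

A loss $\ell(\vartheta;Z)\in[0,1]$ is a function of a parameter $\vartheta$ in an arbitrary set and a batch $Z$ of $n$ independent transitions. For each loss, an oracle returns some $\hat\vartheta$ with
$$\mathbb E\,\ell(\hat\vartheta;Z)\le\inf_\vartheta\mathbb E\,\ell(\vartheta;Z)+\delta.$$
The oracle's choice may depend on the MDP and on the past. Computation between rounds is free.

The method *solves* $(H,C,\epsilon)$ if it outputs an $\epsilon$-optimal policy with probability at least $2/3$. This must hold for every oracle, and for every finite MDP of horizon $H$ and behavior policy for which some optimal policy is $C$-covered.

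The parameters therefore cannot depend on $|\mathcal S|$. As with the error terms of [9], the excess risk $\delta$ combines approximation, estimation and optimization errors. Since the oracle may ignore an event of probability $\delta/2$, an accuracy of order $1/C$ is needed even for bandits.

## 3. An Exponential Multiplier Method

### 3.1. Two Regressions without Double Sampling

Fix a cap $X\ge3$ on the multipliers and an accuracy $\zeta\le1$. We use two subroutines.

- A *forward regression* takes a function $y$ of the transition with $|y|\le F$. It returns $Q=\mathbb E[y|s,a]+e$ with $|Q|\le F$ and
$$\langle x,|e|\rangle\le F\zeta(1+\|x\|_1)\quad\text{for all }0\le x\le X.\tag{3.1}$$
- A *backward regression* takes $0\le x\le X$. It returns $p(s)\ge0$ with
$$\|p-\mathsf P^*x\|_1\le\zeta(1+\|x\|_1).\tag{3.2}$$

For nonnegative functions let $\mathrm{KL}(x\|y)=\langle1,x\log(x/y)-x+y\rangle$. The inequality $\log u\ge1-1/u$ at $u=\sqrt{x/y}$ gives
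$$\|\sqrt x-\sqrt y\|_2^2\le\mathrm{KL}(x\|y).\tag{3.3}$$

**Lemma 3.1.** *Each subroutine is realized by one convex loss with $n=1$, provided that*
$$\delta\le\frac{\zeta^2}{8X(1+\log(8X/\zeta^2))}.$$

*Proof.* For the forward regression use $(Q(s,a)-y)^2/(4F^2)$ over $|Q|\le F$. Then $\|e\|_2\le2F\sqrt\delta$, so $\langle x,|e|\rangle\le2F\sqrt{X\delta\|x\|_1}$. This implies (3.1).

For the backward regression let $\iota=\zeta^2/8$ and $p^*=\mathsf P^*x\le X$. Use the loss $p(s)-\gamma x(s,a)\log p(s')$ over $\iota\le p\le X$. Its range has length at most $X(1+\log(X/\iota))$, and we rescale it to $[0,1]$. Before rescaling, its mean is $\mathrm{KL}(p^*\|p)$ plus a constant. The feasible point $\max\{p^*,\iota\}$ has divergence at most $\iota$, so the answer has divergence at most $\zeta^2/4$. By (3.3) and the Cauchy–Schwarz inequality,
$$\|p-p^*\|_1\le\tfrac\zeta2\big(2\sqrt{\|x\|_1}+\tfrac\zeta2\big)\le\zeta(1+\|x\|_1).\qquad\square$$

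### 3.2. The Multiplier Iteration

The inputs are a known reward $c(s,a)\le1/H$, a starting density $0\le\nu(s)\le1$ with $\|\nu\|_1\le m\le1$, and a number of steps $T$. Consider the Lagrangian
$$L(U,x)=H^{-1}\langle\nu,U\rangle+\langle x,c-\mathsf AU\rangle,\qquad 0\le U\le1,\quad0\le x\le X.$$
In place of the squared constraint we use the quadratic term $\langle x,\mathsf A^+U^2\rangle$. It is linear in $P$, so it needs no second sample.

Start from $U_{-1}=U_0=0$, $S_0=0$ and $x_0=m$. For $k=1,\dots,T$ set
$$\begin{aligned}
S_k&=S_{k-1}+c-\tfrac1T-\mathsf A(2U_{k-1}-U_{k-2})-\mathsf A^+(U_{k-1}^2-U_{k-2}^2)+e_k,\\
x_k&=\min\{X,\ m\exp(S_k/80)\},\\
g_k&=\nu/H+p_k-\mathsf Bx_k,\qquad y_k=p_k+\mathsf Bx_k,\\
U_k&=\Pi_{[0,1]}\Big(-\tfrac1{2y_k}\textstyle\sum_{i\le k}g_i\Big).
\end{aligned}\tag{3.4}$$
The first line applies $\mathsf P$ once, to $2U_{k-1}-U_{k-1}^2-U_{k-2}+U_{k-2}^2\in[-1,1]$. This is a forward regression with $F=1$, and $e_k$ is its error. The function $p_k$ is the backward regression of $x_k$.

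The multiplier weights each constraint by the exponential of its accumulated violation. It can be seen as a cumulative form of the violation-proportional sampling used as a heuristic in [9].

Let $\bar U,\bar x,\bar p$ be the averages over $k=1,\dots,T$, and let $\theta=81\log(X/m)/T$. The outputs are
$$\tilde U=\bar U+H\theta,\qquad \phi=\frac{\bar x}{\max\{\mathsf B\bar x,\ \nu/H+\bar p\}}.\tag{3.5}$$
They define a *stopped policy*. At state $s$ it plays $a$ with probability $b(a|s)\phi(s,a)$, and it stops with probability $1-\mathsf B\phi(s)$. We denote its stopping time by $\tau$.

## 4. A Multi-Stage Algorithm

The iteration (3.4) converges sublinearly, so we restart it in $J$ stages, where $1\le J\le\log_2(4/\epsilon)$. Stage $j$ holds an approximately feasible $V_j$ and a policy $\pi_j$ whose value is at least $V_j-M_j$ at nearly all states. It reduces the gap $M_j$ by a factor $\lambda$, and falls back on $\pi_j$ whenever the new policy stops.

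Set $\lambda=(4/\epsilon)^{1/J}\ge2$, $M_j=H\lambda^{-j}$ and $X=64C/\epsilon$. Let $I$ be the least positive integer with
$$2^I\ge8(2HXI)^{J-1}(H+I)/\epsilon,\tag{4.1}$$
and put
$$T=\lceil1296H\lambda\log(2^IX)\rceil,\qquad\beta=2^{-I}\epsilon/16,\qquad\zeta=\beta/(120H^3T^2).\tag{4.2}$$

**Algorithm 4.1.** Set $V_0=H$ and $\pi_0=b$. For $j=0,\dots,J-1$, with $W_j=V_j-M_j$:

1. Estimate $Q\approx r+\mathsf PW_j$ by a forward regression with $F=H$. Set $c=\min\{(Q-W_j)/M_j,\,1/H\}$ and $\mathcal R_0=\mathcal S$.
2. For each pass $i=0,\dots,I-1$:
   - Run (3.4)–(3.5) with $\nu=1_{\mathcal R_i}$ and $m=2^{-i}$. Set $V^i=W_j+M_j\tilde U$.
   - Start from $\hat G=W_j$ and repeat $T$ times: estimate $Q'\approx r+\mathsf P\hat G$ with $F=H$, and set $\hat G\leftarrow\mathsf B(\phi Q')+(1-\mathsf B\phi)W_j$. Call the result $\hat G^i$.
   - Set $\mathcal R_{i+1}=\{s\in\mathcal R_i:V^i(s)-\hat G^i(s)>M_{j+1}\}$.
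3. Set $V_{j+1}=\min\{V_j,V^0,\dots,V^{I-1}\}$.
4. Define $\pi_{j+1}$ by its starting state. From $\mathcal R_i\setminus\mathcal R_{i+1}$ it runs the stopped policy of pass $i$, and starts $\pi_j$ afresh upon stopping. From $\mathcal R_I$ it runs $\pi_j$.

Return $\pi_J$.

Apart from the regressions, every operation is pointwise in the state. The algorithm uses $b$ but not $w$.

## 5. Theoretical Analysis

### 5.1. Convergence of the Algorithm

The first lemma bounds the duality gap of the multiplier iteration.

**Lemma 5.1.** *Suppose that $8T\zeta\le m$, and let $v=[c-\mathsf A\tilde U]_+$. Then*
$$H^{-1}\langle\nu,\tilde U\rangle+X\|v\|_1+\frac{\|\bar x\|_1}{2T}\le\min_{0\le U\le1}L(U,\bar x)+2\theta m.\tag{5.1}$$

*Proof.* Fix $0\le U\le1$ and $0\le x\le X$. Write
$$\Delta_k=U_k-U_{k-1},\quad\Sigma_k=U_k^2-U_{k-1}^2,\quad D_k=\mathsf A\Delta_k+\mathsf A^+\Sigma_k,\quad\zeta_k=\zeta(1+\|x_k\|_1),$$
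and let $y_0=\mathsf P^*x_0+\mathsf Bx_0$. Sums run over $1\le k\le T$ unless indicated.

*The value update.* The function $U_k$ minimizes $\Phi_k(U)=\langle\sum_{i\le k}g_i,U\rangle+\langle y_k,U^2\rangle$ over the box. Strong convexity of $\Phi_{k-1}$ gives
$$\Phi_k(U_k)\ge\Phi_{k-1}(U_{k-1})+\langle y_{k-1},\Delta_k^2\rangle+\langle g_k,U_k\rangle+\langle y_k-y_{k-1},U_k^2\rangle.$$
Add these inequalities, use $\Phi_T(U_T)\le\Phi_T(U)$, and sum by parts:
$$\sum\langle g_k,U_k-U\rangle\le\langle y_T,U^2-U_T^2\rangle+\sum\langle y_{k-1},\Sigma_k-\Delta_k^2\rangle.$$
Now replace each $p_k$ by $\mathsf P^*x_k$. Since $|\Sigma_k-\Delta_k^2|\le2$, (3.2) gives
$$\sum[L(U_k,x_k)-L(U,x_k)]\le2\|x_T\|_1+\sum\langle x_{k-1},\mathsf A^+\Sigma_k-\mathsf A^+\Delta_k^2\rangle+3\sum\zeta_k.\tag{5.2}$$

*The multiplier update.* The function $x_k$ maximizes $\Psi_k(x)=\langle S_k,x\rangle-80\,\mathrm{KL}(x\|x_0)$ over $[0,X]$. Hence $\Psi_k(x)\le\Psi_k(x_k)-80\,\mathrm{KL}(x\|x_k)$. Telescoping yields
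$$\sum\langle x-x_k,S_k-S_{k-1}\rangle\le\Omega:=80\Big[\mathrm{KL}(x\|x_0)-\mathrm{KL}(x\|x_T)-\sum\mathrm{KL}(x_k\|x_{k-1})\Big].$$
By (3.4),
$$S_k-S_{k-1}=(c-\mathsf AU_k)-1/T+e_k+D_k-D_{k-1}-\mathsf A^+\Sigma_k.$$
We have $D_0=0$, $|D_T|\le4$ and $|D_T-\mathsf A^+U_T^2|\le4$. Summation by parts and (3.1) give
$$\begin{aligned}\sum[L(U_k,x)-L(U_k,x_k)]\le{}&\Omega+5\|x\|_1+4\|x_T\|_1-\|\bar x\|_1+T\zeta(1+\|x\|_1)+\sum\zeta_k\\&-\sum_{k<T}\langle x_{k+1}-x_k,D_k\rangle-\sum\langle x_k,\mathsf A^+\Sigma_k\rangle.\end{aligned}\tag{5.3}$$

*The cross terms.* Let $f_k=\mathsf A^+|\Delta_k|\le2$. Then $|\mathsf A^+\Sigma_k|\le2f_k$, $|D_k|\le3f_k$ and $f_k^2\le2\mathsf A^+\Delta_k^2$. Put $\alpha_k=\|\sqrt{x_{k-1}}f_k\|_2$ and $h_k=\|\sqrt{x_k}-\sqrt{x_{k-1}}\|_2$. Factoring differences of squares gives
$$\langle|x_k-x_{k-1}|,f_k\rangle\le h_k(2\alpha_k+2h_k),$$
$$\langle|x_{k+1}-x_k|,f_k\rangle\le h_{k+1}(2\alpha_k+4h_k+2h_{k+1}).$$
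By Young's inequality,
$$|\langle x_k-x_{k-1},\mathsf A^+\Sigma_k\rangle|+|\langle x_{k+1}-x_k,D_k\rangle|\le\tfrac12\alpha_k^2+26h_k^2+48h_{k+1}^2,$$
where $x_{T+1}:=x_T$. Moreover, $\frac12\alpha_k^2\le\langle x_{k-1},\mathsf A^+\Delta_k^2\rangle$ and $h_k^2\le\mathrm{KL}(x_k\|x_{k-1})$. So the negative terms in (5.2) and (5.3) absorb all cross terms.

*Conclusion.* By (3.3), $\|x_T\|_1\le2\|x\|_1+2\,\mathrm{KL}(x\|x_T)$. Also $\mathrm{KL}(x\|x_0)\le(\log(X/m)-1)\|x\|_1+m$. Adding (5.2) and (5.3) and using $8T\zeta\le m$, we find
$$L(\bar U,x)-L(U,\bar x)+\frac{\|\bar x\|_1}{2T}\le\theta(m+\|x\|_1).$$
Since $\mathsf A\tilde U=\mathsf A\bar U+\theta$, the choice $x=X1_{\{v>0\}}$ proves (5.1). $\square$

We next turn this gap into a statement about one pass. Note that $W_j\le V_{j+1}\le V_j$ and $\sum_{j\ge1}M_j\le H$. Hence $|W_j|\le H$, and all regression targets in the algorithm have the stated bounds. Let
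$$G^i(s)=\mathbb E_s\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau W_j(s_\tau)\Big]$$
be the value of the stopped policy of pass $i$ with terminal payment $W_j$.

**Lemma 5.2.** *Suppose that $\|\nu\|_1\le m$ in pass $i$ of stage $j$. Let $e$ be the regression error in step 1. Then:*

1. *$[r-\mathsf AV^i]_+\le[r-\mathsf AV_j]_++|e|+M_jv$, where $\|v\|_1\le2m/(HX)$.*
2. *$\langle\nu,[V^i-G^i]_+\rangle\le mM_{j+1}/8+\beta$.*
3. *$\langle\nu,|\hat G^i-G^i|\rangle\le\beta$.*
4. *For $0\le f\le H$, $\ \langle\nu,\mathbb E_s[\gamma^\tau f(s_\tau)]\rangle\le2HX\|f\|_1+\beta$.*

*Proof.* Write $M=M_j$. By (4.2), Lemma 5.1 applies and $\theta\le1/(16H\lambda)$. Since $c\le1/H$, we have $L(1,\bar x)\le m/H$. So (5.1) gives $X\|v\|_1\le2m/H$ and $\|\bar x\|_1\le4T$.

Let $c^*=(r-\mathsf AW_j)/M$. Then $M(c^*-1/H)=r-\mathsf AV_j$, and therefore
$$-|e|\le M(c^*-c)\le[r-\mathsf AV_j]_++|e|.\tag{5.4}$$
As $r-\mathsf AV^i=M(c^*-\mathsf A\tilde U)$, claim 1 follows.

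For a state function $f$, let $\mathsf Rf$ be the solution $z$ of $z=\phi\,(f+\mathsf P^*z)$. The map $\mathsf R$ is linear and positive, and $\|\mathsf Rf\|_1\le H\|f\|_1$. The function $d=\mathsf R(\nu/H)$ is the occupancy ratio of the stopped policy:
$$\Big\langle\nu,\mathbb E_s\sum_{t<\tau}\gamma^tg(s_t,a_t)\Big\rangle=H\langle d,g\rangle\quad\text{for all }g.$$

Let $u=[\mathsf B\bar x-\nu/H-\mathsf P^*\bar x]_+$, so that $\min_UL(U,\bar x)=\langle\bar x,c\rangle-\|u\|_1$. The denominator in (3.5) equals $\nu/H+\mathsf P^*\bar x+u+u'$, where $\|u'\|_1\le\zeta':=5T\zeta$. Hence
$$\bar x=d+\mathsf Ru+\mathsf Ru'.$$
Since $\mathsf Ru\ge0$ and $-2H/M\le c\le1/H$, this identity implies
$$\|[d-X]_+\|_1\le H\zeta',\qquad\langle d,c\rangle\ge\min_UL(U,\bar x)-2H^2\zeta'/M.\tag{5.5}$$
Splitting $d$ at the level $X$ shows that every forward error $e'$ with $F=H$ satisfies
$$\langle d,|e'|\rangle\le2H\zeta+2H^2\zeta'\le4H^2\zeta'.\tag{5.6}$$

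Let $Y=\tilde U-\mathbb E_s\sum_{t<\tau}\gamma^t(c-v)(s_t,a_t)$. We have $Y\ge0$, because $c-v\le\mathsf A\tilde U$ and $\tilde U\ge0$. From $v\le1$, (5.1) and (5.5),
$$H^{-1}\langle\nu,Y\rangle\le2\theta m+3H^2\zeta'/M.$$
Telescoping gives $G^i=W_j+M\,\mathbb E_s\sum_{t<\tau}\gamma^tc^*(s_t,a_t)$. So (5.4) yields
$$[V^i-G^i]_+\le MY+\mathbb E_s\sum_{t<\tau}\gamma^t|e(s_t,a_t)|.$$
Integrating against $\nu$ gives at most $2HM\theta m+7H^3\zeta'$. Since $\zeta'=\beta/(24H^3T)$, claim 2 follows.

Unrolling the recursion for $\hat G$ and using (5.6) bounds the left side of claim 3 by $2H\gamma^T+4TH^3\zeta'$. This is at most $\beta$, since $\gamma^T\le2^{-3I}$ and $2^I\ge8H/\epsilon$.

Finally, the discounted law of $s_\tau$ has density
$$(1-\mathsf B\phi)(\nu+H\mathsf P^*d)\le2HX+H\mathsf P^*[d-X]_+$$
by (2.1). Claim 4 now follows from (5.5). $\square$

We can now prove the upper bound.

**Theorem 5.3.** *Let $1\le J\le\log_2(4/\epsilon)$ be an integer and $\Lambda=\log(CH/\epsilon)$. Algorithm 4.1 is a $(K,K,1,\delta)$-method with*
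$$K=O\big(J^3\Lambda^2\,H\epsilon^{-1/J}\big),\qquad\delta=C^{-(2J-1)}\Big(\frac{\epsilon}{H\Lambda}\Big)^{c_1J},$$
*where $c_1$ is an absolute constant. For every oracle, its output satisfies $\eta(\pi_J)\ge\eta(\pi)-\epsilon$ for all $C$-covered policies $\pi$.*

*Proof.* We first show that $\|1_{\mathcal R_i}\|_1\le2^{-i}$. Suppose that this holds for $i$. By Markov's inequality, claims 2 and 3, and $M_{j+1}\ge\epsilon/2$,
$$\|1_{\mathcal R_{i+1}}\|_1\le2^{-i}/8+2\beta/M_{j+1}\le2^{-i-1}.$$
So Lemma 5.2 applies in every pass.

*Feasibility.* The violation $[r-\mathsf AV]_+$ of a pointwise minimum is at most the largest of the individual violations. Thus claim 1 and (3.1) give
$$\langle x^\pi,[r-\mathsf AV_{j+1}]_+\rangle\le\langle x^\pi,[r-\mathsf AV_j]_+\rangle+2H\zeta+\frac{4CM_j}{HX}.$$
Since $V_0$ is feasible,
$$\langle x^\pi,[r-\mathsf AV_J]_+\rangle\le2JH\zeta+8C/X\le\epsilon/4.$$

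*Policy value.* Let $f_j=[W_j-V^{\pi_j}]_+\in[0,H]$, so that $f_0=0$. On $\mathcal R_i\setminus\mathcal R_{i+1}$ we have
$$W_{j+1}\le\hat G^i,\qquad V^{\pi_{j+1}}\ge G^i-\mathbb E_s[\gamma^\tau f_j(s_\tau)].$$
Claims 3 and 4 give
$$\|f_{j+1}\|_1\le2HXI\|f_j\|_1+2I\beta+H2^{-I}\le2HXI\|f_j\|_1+(H+I)2^{-I}.$$
By (4.1), $\|f_J\|_1\le\epsilon/4$. Combining (2.2), (2.1) and $M_J/H=\epsilon/4$, we obtain
$$\eta(\pi)\le H^{-1}\mathbb E_{\rho_0}W_J+\epsilon/2\le\eta(\pi_J)+\|f_J\|_1+\epsilon/2\le\eta(\pi_J)+\epsilon.$$

*Cost.* The definition of $I$ gives $I=O(J\Lambda)$ and $2^I\le C^{J-1}(H\Lambda/\epsilon)^{O(J)}$. The algorithm makes $J(1+3IT)$ regressions, and $T=O(HJ\Lambda\epsilon^{-1/J})$. The value of $\delta$ follows from (4.2) and Lemma 3.1. $\square$

### 5.2. A Lower Bound for All Methods

Each stage above multiplies the earlier errors by a factor proportional to $C$. We now show that no method escapes this trade-off. In this subsection assume
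$$C\ge H^{12},\qquad H\ge24\log_2(1/\epsilon),\qquad1\le J\le\log_2(1/\epsilon)-4.\tag{5.7}$$

The idea is to hide an integer whose binary expansion is much longer than the horizon. The agent must predict the contents of cells along the corresponding path of a binary tree. Nature uses bisection to select a short piece of the path for checking. A failed check is not recorded in any visible way. It only leaves one hidden cell equal to zero. After $J$ failed checks the state lies in a set too rare for the oracle to notice, and there we remove the reward.

**Parameters.** Let $g\ge0$ be the largest integer with $p:=2^{-(g+1)J}\ge16\epsilon$. Put
$$q=\lfloor(C/4)^{1/3}\rfloor,\qquad h=\lfloor H/(12J)\rfloor,\qquad D=2^gh.$$
From (5.7) we get $q\ge C^{1/3}/2$, $h\ge H/(24J)$ and $2^g\ge\epsilon^{-1/J}/64$. Therefore
$$D\ge\frac{H\epsilon^{-1/J}}{1536J},\qquad q^{-3}(h/q)^J\le2C^{-1-J/4}.\tag{5.8}$$

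**Hidden data.** The hidden integer is $\omega\in\{0,\dots,2^D-1\}$. Let $\omega_{\le i}$ be the string of its first $i$ bits. For a string $v$ of length less than $D$, let $\mathrm{th}(v)$ be the integer with $D$-bit expansion $v10\cdots0$. Call $v$ *open* if $\mathrm{th}(v)\le\omega$, and *closed* otherwise. Thus $\omega_{\le i}$ is open exactly when the next bit of $\omega$ is 1.

The MDP contains $B=\lceil100n^2/\delta\rceil$ copies of a maze. Each copy has hidden shifts $\xi_v^0,\xi_v^1\in\mathbb Z_q$ for every such $v$.

**States.** The action set is $\mathbb Z_q$. There is an initial state $s_0$, and there are absorbing states $\top$ and $\bot$. The reward is 1 at $\top$ and 0 elsewhere. A maze state records:

- the copy, a clock, a bit $z$, and nature's past bisection choices;
- $J$ trees of cells $(u_v)_{|v|\le D}$ with entries in $\mathbb Z_q$;
- at most three elements of $\mathbb Z_q$, called *claims*.

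At $s_0$, action $a\in\{0,1\}$ enters a uniformly random copy with $z=a$ and independent uniform cells. Action 2 is *quitting*, specified below. The other actions lead to $\bot$.

**Dynamics of the maze.** The following procedure is run on each of the $J$ trees in turn.

1. The agent's action is stored as a claim for depth 0. If it differs from the root cell, $z$ is replaced by a fresh uniform bit. The next action is stored as a claim for depth $D$.
2. The following step is made $g$ times, starting from the interval $[0,D]$. The action is a claim for the midpoint of the current interval. Nature selects one half uniformly and keeps only the claims for its endpoints.
3. An interval $[i_0,i_0+h]$ remains. For $i=i_0,\dots,i_0+h-1$, let $\alpha$ be the claim for depth $i$, and make three steps.
   - (a) The action is stored as the claim $\alpha'$ for depth $i+1$. If $i+1=i_0+h$, the existing endpoint claim is used instead.
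   - (b) For every $v$ of length $i$, add $\xi^1_v$ to $u_{v1}$. If $u_{v0}=\alpha'$, also add $\xi^0_v$ to $u_v$.
   - (c) For every such $v$, subtract the same shifts. Next, if $u_{v1}=\alpha'$ and $i<D-1$, replace $u_v$ by a fresh uniform value. Finally subtract $\alpha$ from $u_v$. The claim $\alpha$ is deleted.

   If $v$ is closed, each use of a shift in (b) or (c) is replaced by a fresh uniform value. The last step (c) also deletes the remaining claim.

The maze ends with a *gate*. It leads to $\top$ if $z=1$ and the action is 0, and to $\bot$ otherwise. The arrival time is $T_0=2+J(2+g+3h)\le H/3$, so $\Gamma:=\gamma^{T_0}\ge1/2$. Quitting leads to $\top$ or $\bot$, with the probabilities that give it return $\Gamma(1-p/2)$.

**Behavior policy.** At $s_0$ it plays $0,1,2$ with probabilities $\frac14,\frac14,\frac12$. At the gate it plays 0 with probability $q^{-3}$, and 1 otherwise. It is uniform elsewhere.

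We call this MDP the *auxiliary instance*. A gate state is *trapped* if, in each of the $J$ trees, $u_{\omega_{\le i}}=0$ for one of the $h$ depths $i$ checked in that tree. For even $\omega$, the *true instance* equals the auxiliary one. For odd $\omega$, it differs only in that trapped states always lead to $\bot$.

The next lemma shows that the parity of $\omega$ determines the correct first action.

**Lemma 5.4.** *Every true instance has a $C$-covered optimal policy. An $\epsilon$-optimal policy quits with probability less than $1/2$ if $\omega$ is even, and more than $1/2$ if $\omega$ is odd.*

*Proof.* For fixed claims, every operation on the cells and on $z$ is a mixture of bijections. So under the behavior policy, at each clock time, the cells, claims and $z$ are independent and uniform. They are also independent of the copy and of the bisection choices.

*Even $\omega$.* Consider the policy that enters with $z=1$ and always claims the content of $u_{\omega_{\le i}}$ for depth $i$. It plays 0 at the gate, and plays uniformly when the action is unused. It reaches $\top$ surely, so it is optimal.

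We show that before each step other than (c), its state law is the behavior law conditioned on $z=1$ and on the stored claims being correct. This property is preserved when a claim is made or deleted. For steps (b) and (c), note that they act separately on the triples $(u_v,u_{v0},u_{v1})$. The triples off the path remain uniform. Let $v=\omega_{\le i}$.

- If $v$ is open, then $i<D-1$ and $u_{v1}=\alpha'$. The shifts cancel, and $u_v$ is refreshed.
- If $v$ is closed, then $u_{v0}=\alpha'$. This cell is unchanged, while $u_v$ and $u_{v1}$ receive independent uniform shifts.

In both cases $u_v$ becomes uniform and independent of everything else, and the remaining claims stay correct. This proves the property.

At most three claims are involved in any step. So the state-action law in the maze has density at most $2q^3$ with respect to the behavior law. Before step (c) the same bound holds, because step (b) applies the same kernel to both laws. It also holds at the gate, where no claims remain. The behavior policy enters with probability $1/2$, so $x^\pi\le4q^3\le C$ in the maze. At $s_0$ and $\top$ the ratio is at most 8.

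*Odd $\omega$.* Call a claim for depth $i$ *true* if $i<D$ and it equals the initial content of $u_{\omega_{\le i}}$. Otherwise call it *false*. Fix any policy that enters the maze. Consider one tree, and condition on the history up to its root claim.

If the root claim is false, then $z$ is set to 0 with probability $1/2$.

Suppose that it is true. The claim for depth $D$ is false. Each bisection keeps a true left claim and a false right claim with probability at least $1/2$. If this happens $g$ times, step 3 meets a first $i$ with $\alpha$ true and $\alpha'$ false. At that time the path cells of depth at least $i$ have their initial contents. Let $v=\omega_{\le i}$.

- If $v$ is open, the shifts cancel and $u_v$ is not refreshed.
- If $v$ is closed, then $i<D-1$ and $u_{v0}\ne\alpha'$. So $u_v$ is not shifted, and it is refreshed with probability $1/q$.

Unless it is refreshed, $u_v$ becomes 0 and is never changed again.

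Thus, with conditional probability at least $2^{-g-1}$, either the root claim is false and $z$ is set to 0, or it is true and a checked path cell ends at 0. With probability at least $p$ this happens in all $J$ trees. In that case $z=0$ at the gate or the state is trapped. So entering has return at most $\Gamma(1-p)$. Quitting is optimal and 2-covered.

For either parity, the wrong decision about quitting costs at least $\Gamma p/2\ge4\epsilon$. $\square$

The second lemma describes what the data reveal. Let $P_\omega$ be the kernel of the auxiliary instance.

**Lemma 5.5.** *The following statements hold.*

1. *In the auxiliary instance, $w$ does not depend on $(\omega,\xi)$.*
2. *$P_\omega(\cdot|s,a)$ involves only shifts of the copy containing $s$ that have threshold at most $\omega$. For $\omega'\le\omega$, averaging it over uniform shifts with threshold above $\omega'$ gives $P_{\omega'}(\cdot|s,a)$.*
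3. *The laws of a transition in the true and auxiliary instances differ by at most $2C^{-1-J/4}$ in total variation.*

*Proof.* Statement 1 follows from the first paragraph of the previous proof. Statement 2 holds because a single transition uses each shift at most once.

For statement 3, couple the behavior trajectories of the two instances. They differ only if action 0 is played at a trapped state. The cells are uniform, so this has probability at most $q^{-3}(h/q)^J$. A transition is obtained by observing the trajectory at an independent geometric time. Now use (5.8). $\square$

We now prove the lower bound.

**Theorem 5.6.** *Suppose that (5.7) holds and $\delta\ge100\,n\,C^{-1-J/4}$. Every $(K,N,n,\delta)$-method that solves $(H,C,\epsilon)$ satisfies*
$$K\ge\frac{H\,\epsilon^{-1/J}}{1536\,J\,\lceil\log_2(40N/\delta)\rceil}.$$

*Proof.* Let $\sigma=\lceil\log_2(40N/\delta)\rceil$. By (5.8), it suffices to show that a method with $K\sigma<D$ fails. Draw $\omega$ and all shifts independently and uniformly.

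*Raw data.* By Lemma 5.5, we may draw the raw transitions from the auxiliary instance. This changes probabilities by at most $1/50$. Except with probability $1/100$, those raw transitions that start in a maze start in distinct copies. Call these copies *touched*, and condition on this event.

After averaging over the shifts of the touched copies, the raw next states are independent draws from $P_0$. So, given the raw data, $\omega$ and the shifts of the untouched copies are still independent and uniform. We condition on the raw data and on the random seed of the method.

*A martingale of batch laws.* Define a law $\mathcal Q_\omega$ on batches as follows. Draw $n$ pairs from the auxiliary $w$, conditioned on their maze states lying in distinct untouched copies. Then draw the next states from $P_\omega$. The total variation distance from the batch law of the true instance is at most
$$2n^2/B+2nC^{-1-J/4}\le\delta/25.\tag{5.9}$$

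Let $\mathcal F_\omega$ be generated by the untouched shifts with threshold at most $\omega$. Different copies have independent shifts. Hence, by Lemma 5.5, $\mathcal Q_0,\mathcal Q_1,\dots$ is a martingale for this filtration.

*An ideal run.* Let $\omega^{(k)}$ be $\omega$ with all but its first $k\sigma$ bits set to zero. In round $k$, answer each loss with a $2^{-\sigma}$-minimizer under $\mathcal Q_{\omega^{(k)}}$, chosen by a fixed rule. We may assume that the method respects its budgets whatever answers it receives.

The output of this run is independent of the last bit of $\omega$. By Lemma 5.4, it fails to be $\epsilon$-optimal with probability at least $1/2$.

*The ideal answers are usually valid.* A loss $\ell$ submitted in round $k$ is determined by $\omega^{(k-1)}$ and $\mathcal F_{\omega^{(k-1)}}$. Condition on these, and for integers $t\ge\omega^{(k-1)}$ put
$$\psi(t)=\mathbb E\big[\inf_\vartheta\mathcal Q_t\ell(\vartheta)\big]\in[0,1],$$
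where $\mathcal Q_t\ell(\vartheta)$ is the risk under $\mathcal Q_t$. The infimum is concave in the law, so $\psi$ is nonincreasing.

The ideal answer $\hat\vartheta$ uses only shifts with threshold at most $\omega^{(k)}$. By the martingale property,
$$\mathbb E\big[\mathcal Q_\omega\ell(\hat\vartheta)-\inf_\vartheta\mathcal Q_\omega\ell(\vartheta)\big]\le2^{-\sigma}+\mathbb E\big[\psi(\omega^{(k)})-\psi(\omega)\big].$$
The next $\sigma$ bits of $\omega$ select one of $2^\sigma$ disjoint intervals uniformly. The decreases of $\psi$ over these intervals sum to at most 1. So the right side is at most $2\cdot2^{-\sigma}$.

By Markov's inequality, the excess risk under $\mathcal Q_\omega$ exceeds $\delta/2$ with probability at most $1/(10N)$. Otherwise (5.9) shows that $\hat\vartheta$ is a valid answer in the true instance. Thus all ideal answers are valid with probability at least $9/10$.

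Let the oracle return the ideal answer when it is defined and valid, and any valid answer otherwise. The method then fails with probability at least
$$\tfrac12-\tfrac1{10}-\tfrac1{50}-\tfrac1{100}>\tfrac13.$$
The same bound therefore holds for some fixed $(\omega,\xi)$. $\square$

### 5.3. The Trade-off

Let $K^*(\delta)$ be the least $K$ for which a $(K,K,1,\delta)$-method solves $(H,C,\epsilon)$. The two theorems combine as follows.

**Corollary 5.7.**

1. *There is an absolute constant $c_2$ with the following property. Let $C\ge(H/\epsilon)^{c_2}$, $H\ge24\log_2(1/\epsilon)$ and $1.1\le\kappa\le\frac14\log_2(1/\epsilon)-1$. Then, up to factors polynomial in $\log C$,*
$$H\epsilon^{-1/(4\kappa)}\lesssim K^*(C^{-\kappa})\lesssim H\epsilon^{-4/\kappa}.$$
*If $\kappa\le1.2$, then $K^*(C^{-\kappa})$ equals $H/\epsilon$ up to such factors.*

2. *No family of methods solves all $(H,C,\epsilon)$ with $N$, $n$ and $1/\delta$ polynomial in $CH/\epsilon$, and with $K$ polynomial in $H$, $\log C$ and $\log(1/\epsilon)$.*

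3. *If $\delta=\exp(-O(\log^2(CH/\epsilon)))$ is allowed, then $O(H\log^5(CH/\epsilon))$ rounds suffice.*

*Proof.* For statement 1, choose $c_2\ge12$ so large that $(H\Lambda/\epsilon)^{c_1}\le C^{0.1}$ and $100\le C^{0.05}$. Theorem 5.3 then applies with $J=\lfloor(\kappa+1)/2.1\rfloor\ge\kappa/4$. Theorem 5.6 applies with $J=\lfloor4\kappa\rfloor$. If $\kappa\le1.2$, both apply with $J=1$.

For statement 2, take $C=1/\epsilon$ and $H=24\log_2(1/\epsilon)$, and let $\epsilon\to0$. Theorem 5.6 applies with a constant $J$, and gives $K=\Omega(\epsilon^{-1/J})$.

Statement 3 is Theorem 5.3 with $J=\lfloor\log_2(4/\epsilon)\rfloor$. $\square$

## 6. Conclusion

Under single-policy coverage, one exact augmented Lagrangian step with a large penalty finds a near-optimal policy. When that step must be replaced by ordinary loss minimizations, the number of outer iterations and the inner accuracy cannot both be favorable. For large $C$ and inner accuracy slightly below $1/C$, about $H/\epsilon$ rounds are necessary and sufficient. Linear convergence requires superpolynomial inner accuracy, and quasi-polynomial accuracy is enough.

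The lower bound concerns independent transitions and guarantees that are uniform in the state space, and its instances are extremely large. It does not address whole trajectories or accuracies that shrink with $\log|\mathcal S|$. The upper bound assumes a known behavior policy and returns a policy with finite memory. The exact constant in the exponent $\Theta(1/\kappa)$ for large $\kappa$ remains open.
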